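# Exact Conditions and Duality for Local Target Controllability and Target Observability of Nonlinear Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Target controllability and target observability ask whether selected nodes of a network can be steered or estimated using a few drivers or sensors. The known duality between these properties concerns linear dynamics. Here we give exact conditions for their local versions in linear systems interconnected with nonlinear units that have a fixed analytic activation. Every unit reached by an input acts as an additional actuator, and every unit that reaches an output acts as an additional sensor. This holds for almost all gains, biases, and initial states, provided that the linear part moves the argument of every unit and the derivative of the activation is not rational. With a uniform leak, any nonpolynomial analytic activation is allowed. For the two standard recurrent neural network models with uniform leak and generic parameters, we obtain path and matching conditions that are necessary and sufficient on every directed graph, and a duality that exchanges the two models. For every polynomial activation, sufficiency fails on some graphs. For tanh networks with uniform leak, under explicit conditions on the weights, we also characterize global indistinguishability for almost every initial state and, when the biases vanish, target controllability at rest.

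## I. Introduction

For almost all weights, the graph of a linear network decides whether it is controllable or observable, and reversing the edges turns one question into the other [2]. In a large network, however, only some of the nodes are usually of interest. This has led to the study of target controllability [3] and target observability [4], which can often be achieved with far fewer drivers and sensors.

Montanari, Duan, and Motter [1] related these two properties. They formulated each in terms of a path condition and a condition on dilations or contractions, and stated weak and strong duality principles (see also [5]). They applied the results to the *C. elegans* neural network, modeled as a linear system.

Two restrictions remain. First, the conditions in [1] are stated under an assumption on the system matrix and can fail without it. For arbitrary linear networks, target observability has a more involved characterization [6], while for target controllability we know of graph criteria only as bounds or in special cases [7], [8]. Second, the networks that motivate the theory are nonlinear. Nonlinear theory offers tests based on Lie derivatives [9] and graph conditions for generically chosen nonlinearities [10]. It also offers exact results for recurrent networks in which every nonlinear unit receives an input directly [11]–[13]. These results do not give graph criteria for a network with a prescribed activation and only a few drivers or sensors.

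In this paper, we derive such criteria. Our main result reduces local target controllability and observability of a nonlinear network to rank conditions on an augmented linear system (Theorem 1). It holds for almost all gains, biases, and initial states under Assumption 1 below. For recurrent neural networks with uniform leak, generic parameters, and any nonpolynomial analytic activation, the graph conditions of [1] then become exact on every graph (Theorems 2 and 3). The duality survives, provided that the position of the nonlinearity is transposed along with the edges (Theorems 4 and 5). For tanh networks we give explicit conditions on the weights under which estimation is global and control is possible at rest (Theorems 6 and 7). Section IV applies the results to driver and sensor placement.

## II. Preliminaries

Consider the system

$$
\dot x=Mx+P\,\sigma(\Gamma Qx+\theta)+Bu,\qquad y=Cx,\qquad z=Fx. \tag{1}
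$$

Here $x\in\mathbb R^n$ is the state, $u$ is a bounded measurable input, $y$ is the output, and $z\in\mathbb R^r$ is the target, with $\operatorname{rank}F=r$. The activation $\sigma:\mathbb R\to\mathbb R$ acts entrywise. The system has $m$ nonlinear *units*. Unit $j$ reads the state through the row $Q_j$ of $Q$ and acts along the column $P_j$ of $P$. It has bias $\theta_j$ and gain $\gamma_j$, where $\Gamma=\operatorname{diag}(\gamma)$.

We write $f(x)$ for the right-hand side of the state equation at $u=0$. The corresponding solution is the *free trajectory*.

**Assumption 1.** The function $\sigma$ is real analytic on $\mathbb R$, $Q_jM\ne0$ for every $j$, and one of the following holds:

(i) $\sigma'$ is not a rational function;

(ii) $M$ is a multiple of the identity and $\sigma$ is not a polynomial.

Case (i) includes tanh, the logistic and error functions, softplus, the exponential, and the sine. Its matrix $M$ may describe unequal leaks, higher-order nodes, or linear couplings. Case (ii) also admits arctan and $s^2/(1+s^2)$.

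A bounded activation can confine undriven nodes to a bounded region, so we use local notions.

**Definition 1.** Let $t_1>0$ range over the times up to which the free trajectory from $x_0$ exists.

1. The system is *target controllable at $x_0$* if, for every $t_1$ and every $\delta>0$, the values $z(t_1)$ produced by inputs with $|u|\le\delta$ fill a neighborhood of the value produced by $u=0$.
2. It is *target observable at $x_0$* if, for every $t_1$, there is a neighborhood of $x_0$ in which any two initial states with the same output on $[0,t_1]$ under $u=0$ have the same target.

For $m=0$ these are output controllability and functional observability of a linear system.

## III. Target Controllability and Observability

### A. Rank conditions

We say that unit $j$ *feeds* unit $k$ if $Q_ke^{Mt}P_j\not\equiv0$.

- The set $\mathcal A$ of *active* units is the smallest set that contains every $k$ with $Q_ke^{Mt}B\not\equiv0$ and every unit fed by one of its members.
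- The set $\mathcal V$ of *visible* units is the smallest set that contains every $j$ with $Ce^{Mt}P_j\not\equiv0$ and every unit that feeds one of its members.

Let $P_{\mathcal A}$ and $Q_{\mathcal V}$ collect the corresponding columns and rows, and define

$$
\hat B=[\,B\;\;P_{\mathcal A}\,],\qquad \hat C=\begin{bmatrix}C\\ Q_{\mathcal V}\end{bmatrix}.
$$

Let $\mathcal C$ be the Kalman controllability matrix of $(M,\hat B)$, and let $\mathcal O$ be the Kalman observability matrix of $(\hat C,M)$. Neither depends on $\sigma$, $\gamma$, or $\theta$.

**Theorem 1.** *Fix $M,P,Q,B,C,F$, and $\sigma$ satisfying Assumption 1. For almost every $(\gamma,\theta,x_0)$, the linearization of (1) along the free trajectory has reachable subspace $\operatorname{im}\mathcal C$ and unobservable subspace $\ker\mathcal O$ on every interval $[0,t_1]$ of existence. For these parameters:*

1. *the system is target controllable at $x_0$ if and only if $\operatorname{rank}(F\mathcal C)=r$;*
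2. *the system is target observable at $x_0$ if and only if $\ker\mathcal O\subseteq\ker F$.*

*Both conditions are necessary for every $(\gamma,\theta,x_0)$.*

*Proof.* See Appendix A. ∎

**Remark 1.** The requirement $Q_jM\ne0$ cannot be omitted. If $\dot x_1=\dot x_2=0$ and $\dot x_3=\sigma(\gamma_1x_1+\theta_1)+\sigma(\gamma_2x_2+\theta_2)$, then $y=x_3$ reveals only one function of $(x_1,x_2)$, although $\ker\mathcal O=0$.

**Remark 2.** The closest earlier results concern $\dot x=\sigma(Ax+Bu)$ when the rows of $B$ are nonzero and distinct up to sign. For suitable activations, they characterize observability [11] and establish accessibility [12] and complete controllability [13]. The conclusions of [11], [13] are global, but the proofs use the input to excite every unit directly. Theorem 1 places no condition on $B$, and its observability statement uses no input. Sufficient conditions through an embedding into rational systems appear in [14]. Bounds on the numbers of drivers and sensors for discrete-time leaky-ReLU networks appear in [15].

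### B. Structured networks and graph theory

The two standard models of a recurrent neural network [16] are

$$
\dot x=-x+A\,\sigma(x+\theta)+Bu\qquad\text{(voltage network)}, \tag{2}
$$

$$
\dot x=-x+\sigma(Ax+\theta)+Bu\qquad\text{(rate network)}. \tag{3}
$$

They correspond to $M=-I$ with $(P,Q)=(A,I)$ and $(P,Q)=(I,A)$, respectively. A zero row of $A$ in (3) gives a constant unit. We remove such units by translating $x$, which only shifts the remaining biases.

The matrix $A$ is structured: each entry is either a fixed zero or a free weight. Each column of $B$ and each row of $C$ and $F$ has one nonzero entry. The graph $\mathcal G$ has an edge $x_j\to x_i$ for each free weight $A_{ij}$. It also has an edge from each input node to the state it drives, and from each measured state to its output node. The rows of $F$ select the target set $\mathcal T$.

Let $\mathcal G_U$ be the subgraph induced by the input nodes and the state nodes reachable from them. Let $\mathcal G_Y$ be the subgraph induced by the output nodes and the state nodes that have a path to one of them.

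A set of state nodes has a *dilation* in a graph if it has fewer predecessors than elements. It has a *contraction* if it has fewer successors than elements. Inclusion-minimal sets with these properties are *minimal dilation sets* and *minimal contraction sets*.

**Definition 2.** A structured network is *target controllable* (*target observable*) if it has that property at $x_0$ for almost all weights, biases, and initial states $x_0$.

### C. Graph conditions

**Theorem 2.** *Let $\sigma$ be real analytic and not a polynomial. A structured voltage network is target controllable if and only if*

- **(C1)** *every target is reachable from an input node;*
- **(C2)** *no subset of $\mathcal T$ has a dilation in $\mathcal G_U$.*

*A structured rate network is target controllable if and only if (C1) holds.*

**Theorem 3.** *Let $\sigma$ be real analytic and not a polynomial. A structured rate network is target observable if and only if*

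- **(O1)** *every target has a path to an output node;*
- **(O2)** *no target belongs to a minimal contraction set of $\mathcal G_Y$.*

*A structured voltage network is target observable if and only if (O1) holds.*

*Proof of Theorems 2 and 3.* Inserting nonzero gains into (3) replaces $A$ by $\Gamma A$. The same is true of (2) after the change of state $x\mapsto\Gamma x$ and a rescaling of inputs, outputs, and targets. By Fubini's theorem, there is a fixed invertible $\Gamma$ for which the linearization statement of Theorem 1 holds for almost all $(A,\theta,x_0)$. The map $A\mapsto\Gamma A$ is a linear bijection of the weight space. Hence the two rank conditions decide the properties in Definition 2.

In both models, unit $j$ feeds unit $k$ exactly when $A_{kj}\ne0$. In a rate network, $\operatorname{im}\mathcal C$ is therefore spanned by the coordinate vectors of the state nodes of $\mathcal G_U$. In a voltage network, the row space of $\mathcal O$ is spanned by those of the state nodes of $\mathcal G_Y$. This proves the last sentence of each theorem.

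In a voltage network, $\operatorname{im}\mathcal C=\operatorname{im}\hat B$. The row of $F\hat B$ belonging to a target is supported on its predecessors in $\mathcal G_U$, and it vanishes if the target is unreachable. The nonzero entries are independent parameters, after scaling the columns of $B$. The generic rank of $F\hat B$ is thus the size of a maximum matching of targets to predecessors. By Hall's theorem, it equals $r$ exactly when (C1) and (C2) hold.

In a rate network, $\ker\mathcal O=\ker\hat C$. The column of $\hat C$ belonging to a state is supported on its successors in $\mathcal G_Y$, and it vanishes if the state lies outside $\mathcal G_Y$. A coordinate vanishes on $\ker\hat C$ exactly when its column belongs to no minimal dependent set of columns. By Hall's theorem, these sets are generically the single zero columns and the minimal contraction sets of $\mathcal G_Y$. This gives (O1) and (O2). ∎

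**Remark 3.** The two pairs of conditions are those of [1, Theorems 2 and 3], the second pair originating in [4]. We count contractions inside $\mathcal G_Y$ because a successor with no path to a sensor supplies no information. In [1] the dynamics are linear, and $A$ is assumed to have a diagonalizable realization or self-edges at all targets. Theorems 2 and 3 need no assumption on the graph.

### D. Duality principle

The *dual* of (1), viewed as an estimation problem, is

$$
\dot x=M^{\mathsf T}x+Q^{\mathsf T}\sigma(\Gamma P^{\mathsf T}x+\theta)+C^{\mathsf T}u,\qquad z=Fx. \tag{4}
$$

Thus the dual of a rate network is the voltage network on the reversed graph, with drivers in place of sensors, and conversely.

**Theorem 4 (Weak duality).** *Suppose that (1) and (4) satisfy Assumption 1. If (1) is target observable for almost all $(\gamma,\theta,x_0)$, then (4) is target controllable for almost all $(\gamma,\theta,x_0)$. Likewise, for nonpolynomial analytic $\sigma$, the dual of a target observable structured rate or voltage network is target controllable.*

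*Proof.* The active units of (4) are the visible units of (1), so the matrix $\mathcal C$ of (4) is $\mathcal O^{\mathsf T}$. If $\ker\mathcal O\subseteq\ker F$, then $\operatorname{im}F^{\mathsf T}\subseteq\operatorname{im}\mathcal O^{\mathsf T}$. Hence $\operatorname{rank}(F\mathcal O^{\mathsf T})\ge\operatorname{rank}(FF^{\mathsf T})=r$, and Theorem 1 applies.

For structured networks, reversal maps $\mathcal G_Y$ to $\mathcal G_U$, (O1) to (C1), and contractions to dilations. A subset of $\mathcal T$ with a dilation contains a minimal dilation set, so (O2) implies (C2). ∎

**Theorem 5 (Strong duality).** *Let $\sigma$ be real analytic and not a polynomial.*

1. *A structured voltage network is target observable if and only if its dual is target controllable.*
2. *A structured rate network is target observable if and only if its dual is target controllable and no target lies in a minimal dilation set of the dual graph $\mathcal G_U$.*

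*Proof.* Apply the same reversal to the conditions of Theorem 3 and compare with Theorem 2. ∎

**Remark 4.** Exchanging the two models is essential. A voltage network consisting of two targets that feed one measured node is target observable. The voltage network on the reversed graph is not target controllable, because the targets have a dilation.

**Example 1.** Consider a hub $h$ with $k\ge2$ branches $h\to i\to i'$, where $1\le i\le k$. The hub is driven, and the tips $1',\dots,k'$ are the targets. Conditions (C1) and (C2) hold. With linear dynamics, a driver at any node controls only one direction in the target space, so $k$ drivers are required. With a nonpolynomial analytic activation, the single driver suffices.

On the reversed graph with the hub measured, the minimal contraction sets are the pairs of middle nodes. Hence (O1) and (O2) hold, and one sensor suffices.

This example also shows that the hypothesis on $\sigma$ is sharp among analytic functions. The threshold is the same as in universal approximation [17].

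**Proposition 1.** *Let $\sigma$ be a polynomial of degree at most $d$, where $d\ge1$, and let $k>(d+1)(d+2)/2$. Then, for all parameters, the voltage network of Example 1 is not target controllable and the rate network on the reversed graph is not target observable.*

*Proof.* In the voltage network, $x_i(t)=x_i(0)e^{-t}+A_{ih}\zeta(t)$, where $\zeta$ depends on the input but not on $i$. Thus $z(t_1)$ is an affine function of the $(d+1)(d+2)/2$ numbers

$$
\int_0^{t_1}e^{t-t_1}\zeta(t)^ae^{-bt}\,dt,\qquad a+b\le d.
$$

It therefore lies in a proper affine subspace.

In the rate network, each tip is an affine function of $e^{-t}$. Hence each $x_i$ lies in the span of $te^{-t},1,e^{-t},\dots,e^{-dt}$. With the other initial values fixed, the output depends on the $k$ initial targets only through the $d+2$ coefficients of $\sum_iA_{hi}x_i$. Since $k>d+2$, this continuous map is not injective on any open set. ∎

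### E. Sigmoidal networks

Theorem 1 is local and excludes a null set of parameters, which may contain the equilibria. For tanh we can say more. In this subsection, $\sigma=\tanh$, $M=-I$, and $\Gamma=I$.

The *reduced network* is obtained by taking $x$ modulo $\ker\mathcal O$ and deleting the invisible units. Appendix A shows that it is well defined. We keep the names $P,Q,C,\theta$ for its data. All its units are visible, and $\ker C\cap\ker Q=0$.

A *symmetry* of the reduced network is an invertible matrix $S$ such that

$$
CS=C,\qquad QS=\Pi Q,\qquad SP=P\Pi,\qquad \Pi\theta=\theta \tag{5}
$$

for some signed permutation matrix $\Pi$. Since $\Pi$ determines $S$, there are finitely many symmetries.

**Theorem 6 (Global estimation).** *Let $\sigma=\tanh$, $M=-I$, and $\Gamma=I$. Suppose that the rows of $Q$ are linearly independent over the rationals. Then, for all $P,\theta,B,C,F$ and almost every $x_0$:*

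1. *the conclusions of Theorem 1 hold;*
2. *a state $x_0'\in\mathbb R^n$ gives the same output as $x_0$ on an interval $[0,t_1]$ under $u=0$ if and only if the reduced states satisfy $x_0'=Sx_0$ for a symmetry $S$.*

*If the nonzero entries in each row of $CP$ and of $QP$ have distinct absolute values, then the identity is the only symmetry.*

*Proof.* See Appendix B. ∎

The hypothesis on $Q$ holds for every voltage network and for almost all weights of a rate network. Thus, for generic tanh networks, the conditions of Theorem 3 determine the targets among all competing initial states, however distant. The effect of symmetry on nonlinear observability was studied in [18]. For this class of networks, Theorem 6 shows that symmetries and $\ker\mathcal O$ account for all ambiguity at almost every state.

**Theorem 7 (Control at rest).** *Let $\sigma=\tanh$, $M=-I$, $\Gamma=I$, and $\theta=0$. Suppose that, for all distinct active units $j,k$ and each choice of sign,*

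$$
(Q_j\pm Q_k)(PQ)^lB\ne0\quad\text{for some }l\ge0. \tag{6}
$$

*Then the system is target controllable at the equilibrium $x_0=0$ if and only if $\operatorname{rank}(F\mathcal C)=r$. Condition (6) holds for almost all weights of every structured voltage or rate network.*

*Proof.* See Appendix C. ∎

For almost all weights, the unbiased tanh network of Example 1 is therefore target controllable at rest, although its linearization there is not.

## IV. Optimal Driver and Sensor Placement

Conditions (C1) and (O1) require a graph search, and (C2) requires one maximum matching. Condition (O2) says that every maximum matching of the states of $\mathcal G_Y$ to their successors covers $\mathcal T$. This is decided by one maximum matching and one alternating search [19]. All four conditions can thus be tested in polynomial time.

**Corollary 1.** *Let $\sigma$ be real analytic and not a polynomial, and let candidate nodes with positive costs be given. Whenever a feasible placement exists, a deterministic polynomial-time greedy algorithm finds one within a factor $1+\ln r$ of the minimum cost for:*

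1. *driver placement in structured voltage networks;*
2. *driver placement in structured rate networks;*
3. *sensor placement in structured voltage networks.*

*For any fixed $\epsilon>0$, none of these problems has a polynomial-time $(1-\epsilon)\ln r$ approximation unless $\mathrm P=\mathrm{NP}$.*

*Proof.* By Theorems 2 and 3, the last two problems are set cover problems. For the first, the subspace $\operatorname{im}\mathcal C$ of a driver set is the sum of the subspaces of its members. The generic rank of $F\mathcal C$ is therefore a monotone submodular function of the driver set. It is bounded by $r$ and is computed by a matching, so Wolsey's bound [20] applies.

For the lower bound, represent the sets of a set cover instance by candidate nodes and its elements by targets with self-edges. Join each set to its elements, reversing the edges for sensor placement. The feasible placements are exactly the covers, and [21] applies. ∎

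We do not obtain such a guarantee for sensor placement in rate networks.

## V. Conclusion

Under Assumption 1 and for generic parameters, local target control and estimation in (1) are governed by two fixed linear subspaces. These are found by treating active units as actuators and visible units as sensors. In recurrent neural networks with uniform leak, dilations obstruct control only in the voltage model, and contractions obstruct estimation only in the rate model. This explains why duality exchanges the two.

The results are qualitative. They give no bound on control energy or noise sensitivity, which can be large when the network is nearly linear. They also do not settle the structural target controllability problem for linear networks.

## Appendix

### A. Proof of Theorem 1

**Lemma 1.** *Let $E$ and $V$ be finite-dimensional spaces of scalar functions analytic at $t=0$. Let $b$ be analytic there, with $\dot b(0)\ne0$. Suppose that $\sigma'$ is not rational, or that $\sigma$ is not a polynomial and $\dim E\le1$. Then there are real numbers $g\ne0$ and $\vartheta$ such that $\sigma'(\vartheta+gb)\,p\notin V$ for every nonzero $p\in E$.*

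*Proof.* A finite-dimensional space of analytic germs has a basis $q_i=t^{n_i}+O(t^{n_i+1})$ with distinct $n_i$. As $g\to\infty$, we have $g^{n_i}q_i(\tau/g)\to\tau^{n_i}$ uniformly on $[-1,1]$. Any uniformly bounded sequence of rescaled elements $q(\tau/g)$ thus has bounded coefficients in the rescaled basis. A subsequence converges uniformly to a polynomial, which is a multiple of a monomial if the space is one-dimensional.

Suppose that the lemma fails. For large integers $g$, take $\vartheta=-gb(0)$ and a nonzero $p_g\in E$ with $v_g=\sigma'(\vartheta+gb)p_g\in V$. Normalize $p_g(\tau/g)$ to have supremum norm one on $[-1,1]$. Since $\vartheta+gb(\tau/g)\to\dot b(0)\tau$, the functions $v_g(\tau/g)$ are uniformly bounded. Along a subsequence we obtain

$$
\sigma'(\dot b(0)\tau)\,p(\tau)=v(\tau)
$$

with polynomials $p\ne0$ and $v$. Hence $\sigma'$ is rational. If $\dim E=1$, then $p$ is a multiple of a monomial. Since $\sigma'$ has no pole at zero, it is then a polynomial. In either case the hypothesis is contradicted. ∎

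*Necessity.* By the definitions of $\mathcal A$ and $\mathcal V$, we have $Q_j\mathcal C=0$ for $j\notin\mathcal A$ and $\mathcal OP_j=0$ for $j\notin\mathcal V$. Let $W$ be either $\operatorname{im}\mathcal C$ or $\ker\mathcal O$. Then $MW\subseteq W$, and every unit satisfies $Q_jW=0$ or $P_j\in W$. Hence

$$
f(x+w)-f(x)\in W\qquad(w\in W).
$$

The class of $x$ modulo $W$ therefore obeys a closed differential equation. Also, $W$ is invariant under $M+PDQ$ for every diagonal $D$.

For $W=\operatorname{im}\mathcal C$ this equation contains no input, so $z(t_1)$ lies in a fixed translate of $\operatorname{im}(F\mathcal C)$. For $W=\ker\mathcal O$ its solution determines $y$, so states that differ by an element of $\ker\mathcal O$ give equal outputs. Both conditions are thus necessary.

*Reduction to one trajectory.* Along the free trajectory, put $D_j(t)=\gamma_j\sigma'(\gamma_jQ_jx(t)+\theta_j)$ and $D=\operatorname{diag}(D_j)$. Say that $D$ *separates* $(M,P,Q,C)$ if every solution of

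$$
\dot\xi=(M+PD(t)Q)\xi \tag{7}
$$

with $C\xi\equiv0$ has $\xi(0)\in\ker\mathcal O$. By analyticity, this does not depend on the time interval. It means that the unobservable subspace of the linearization equals $\ker\mathcal O$.

The orthogonal complement of the reachable subspace consists of the values $\psi(t_1)$ of solutions of

$$
\dot\psi=-(M^{\mathsf T}+Q^{\mathsf T}DP^{\mathsf T})\psi,\qquad B^{\mathsf T}\psi\equiv0.
$$

The visible units of the *adjoint quadruple* $(-M^{\mathsf T},-Q^{\mathsf T},P^{\mathsf T},B^{\mathsf T})$ are the active units of (1). Hence the reachable subspace equals $\operatorname{im}\mathcal C$ if $D$ separates this quadruple.

These two separation properties imply sufficiency. If $\operatorname{rank}(F\mathcal C)=r$, choose $r$ inputs whose first-order effects on $z(t_1)$ are independent, and apply the inverse function theorem. For observability, finitely many output samples define an immersion of the state modulo $\ker\mathcal O$, and an immersion is locally injective.

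The derivatives of $C\xi$ at zero are linear in $\xi(0)$, vanish on $\ker\mathcal O$, and have coefficients analytic in $(\gamma,\theta,x_0)$. Separation says that their joint rank attains its upper bound $\operatorname{rank}\mathcal O$. It therefore holds almost everywhere if it holds for one choice of parameters. We now construct such a choice.

*Weak coupling.* Choose $a$ with $Q_jMa\ne0$ for all $j$, and set $b_j(t)=Q_je^{Mt}a$. Take $\gamma=\epsilon g$ and $x_0=a/\epsilon$. Then $w=\epsilon x$ satisfies

$$
\dot w=Mw+\epsilon P\sigma(\operatorname{diag}(g)Qw+\theta),\qquad w(0)=a.
$$

For small $\epsilon$ the solution exists on $[0,1]$. There $D_j=\epsilon d_j^\epsilon$, where

$$
d_j^\epsilon\to d_j:=g_j\sigma'(\theta_j+g_jb_j)
$$

uniformly as $\epsilon\to0$.

Write $K_{kj}=Q_ke^{Mt}P_j$ and $H_j=Ce^{Mt}P_j$, and let $*$ denote convolution on $[0,t]$. With $\eta_k=Q_k\xi$, variation of constants in (7) gives

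$$
\eta_k=p_k+\epsilon\sum_{j\in\mathcal V}K_{kj}*(d_j^\epsilon\eta_j)\quad(k\in\mathcal V),\qquad
C\xi=p_0+\epsilon\sum_{j\in\mathcal V}H_j*(d_j^\epsilon\eta_j). \tag{8}
$$

Here $p_0=Ce^{Mt}\xi(0)$ and $p_k=Q_ke^{Mt}\xi(0)$. Let $E_0$ and $E_k$ be the finite-dimensional spaces of all functions of these forms.

Letting the $p$'s vary independently, (8) defines a linear map $Y^\epsilon$ from $E_0\oplus\bigoplus_{k\in\mathcal V}E_k$ to output functions. It suffices to make $Y^\epsilon$ injective, since all the $p$'s vanish exactly when $\xi(0)\in\ker\mathcal O$.

Let $\ell_j$ be the number of units on a shortest feeding chain from $j$ to a unit $k$ with $H_k\not\equiv0$. Define linear operators by

$$
L_jh=H_j*h\quad(\ell_j=1),\qquad
L_jh=\sum_{k:\,\ell_k=\ell_j-1}L_k\big(d_k\,(K_{kj}*h)\big)\quad(\ell_j>1).
$$

The Neumann series of (8) gives $Y^\epsilon p=\epsilon^{\ell_j}\big(L_j(d_jp)+o(1)\big)$ for $p\in E_j$. After each summand $E_j$ is rescaled by $\epsilon^{-\ell_j}$, the map $Y^\epsilon$ therefore converges to

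$$
Y(p)=p_0+\sum_{j\in\mathcal V}L_j(d_jp_j).
$$

The domain is finite-dimensional, so it remains to choose $(g,\theta)$ that make $Y$ injective.

*Each $L_j$ is generically injective.* We claim that there are an integer $\nu_j$ and a nonzero vector-valued polynomial $c_j$, in the numbers $d_k(0)$ with $\ell_k<\ell_j$, such that

$$
L_j\Big(\frac{t^N}{N!}+O(t^{N+1})\Big)=c_j\frac{t^{N+\nu_j}}{(N+\nu_j)!}+O(t^{N+\nu_j+1})\qquad(N\ge0). \tag{9}
$$

For $\ell_j=1$, this follows from the leading Taylor term of $H_j$.

For $\ell_j>1$, write each nonzero kernel as $K_{kj}=\kappa_kt^{n_k-1}/(n_k-1)!+\cdots$, with $\kappa_k\ne0$. Take $\nu_j=\min_k(\nu_k+n_k)$ over the nonzero kernels in the definition of $L_j$. Take $c_j=\sum_k\kappa_kd_k(0)c_k$ over the minimizing $k$. Then (9) holds. No $c_k$ in this sum involves a variable of level $\ell_j-1$, so $c_j$ is a nonzero polynomial.

The numbers $d_k(0)$ can be assigned arbitrary values independently. Thus $c_j\ne0$ for generic $(g,\theta)$. In that case (9) shows that $L_j$ is injective on analytic germs.

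*The map $Y$ is generically injective.* Order the visible units by nondecreasing $\ell_j$. Suppose that $Y$ is generically injective on the sum of $E_0$ and the spaces preceding $E_j$. Neither this restriction nor $L_j$ involves $(g_j,\theta_j)$. Fix the other parameters so that both are injective.

Let $V$ be the preimage under $L_j$ of the image of the restriction. This space is finite-dimensional. We have $\dot b_j(0)\ne0$, and $\dim E_j\le1$ if $M$ is scalar. Lemma 1 thus gives $(g_j,\theta_j)$ with $d_jp\notin V$ for every nonzero $p\in E_j$. For this choice, $Y$ remains injective when $E_j$ is added. Its Taylor coefficients are analytic in $(g,\theta)$, so the same holds generically. This completes the induction.

The argument used no relation between the functions $b_j$ and the quadruple in (7). It therefore applies to the adjoint quadruple as well. ∎

### B. Proof of Theorem 6

Since $M=-I$, unit $j$ feeds unit $k$ exactly when $G_{kj}\ne0$, where $G=QP$.

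**Lemma 2.** *Let $\mu_1,\dots,\mu_m>0$ be linearly independent over $\mathbb Q$. Let $d_j>0$ be continuous on $[1,\infty)$, with $\rho^{-1}\log d_j(\rho)\to-\mu_j$. For arbitrary matrices $P,Q,C$ and $\beta\in\mathbb R^m$, suppose that*

$$
\frac{dv}{d\rho}=\rho^{-2}\sum_jP_jd_j\eta_j,\qquad \eta=\rho Qv+\beta,\qquad Cv\equiv0. \tag{10}
$$

*Then $\beta_j=0$ and $Q_jv\equiv0$ for every visible $j$.*

*Proof.* The coefficients are integrable, so $v$ has a limit $\alpha$ and $\eta=O(\rho)$. For visible $j$,

$$
\eta_j=\rho Q_j\alpha+\beta_j-\rho\int_\rho^\infty s^{-2}\sum_{k\in\mathcal V}G_{jk}d_k(s)\eta_k(s)\,ds. \tag{11}
$$

Let $J$ be the set of visible $j$ with $(Q_j\alpha,\beta_j)\ne(0,0)$. If $J$ is empty, then $Q_{\mathcal V}v$ solves a homogeneous linear equation with integrable coefficients and tends to zero. It vanishes identically, as required.

Suppose that $J$ is nonempty. Let $w_j$ be the least sum of the $\mu_k$ along a feeding chain from $J$ to $j$, omitting the last unit. Thus $w_j=0$ on $J$, and $w_j=\infty$ if there is no such chain.

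The finite numbers $w_k+\mu_k$ are distinct. Indeed, equality for $k\ne k'$ would force their optimal chains to contain the same units. Then $k$ precedes $k'$ on the chain to $k'$, and $w_k+\mu_k\le w_{k'}$, a contradiction.

Put $\omega_j=\liminf_{\rho\to\infty}(-\rho^{-1}\log|\eta_j|)\ge0$. For $j\notin J$, (11) gives

$$
\omega_j\ge\min_{k:\,G_{jk}\ne0}(\omega_k+\mu_k).
$$

If $\omega_j$ is finite, following minimizing predecessors strictly decreases $\omega$ and so must end in $J$. Hence $\omega_j\ge w_j$ for all visible $j$.

We next show that, whenever $w_j<\infty$, the function $\eta_j$ eventually has constant nonzero sign and $-\rho^{-1}\log|\eta_j|\to w_j$. For $j\in J$, it is a nonzero affine function plus an exponentially small term. For $j\notin J$, use induction on $w_j$. The sum in (11) has a unique term with least $w_k+\mu_k$, and this value equals $w_j$. That term dominates the others exponentially. Integration preserves constancy of sign and the exponential rate.

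The units in $J$ are visible, so some row $i$ of $CP$ has a nonzero entry at a unit with finite $w_k$. The same domination shows that $\sum_k(CP)_{ik}d_k\eta_k\not\equiv0$. This contradicts $Cv\equiv0$. ∎

The next lemma is the classical independence property of tanh [22], [11].

**Lemma 3.** *If nonconstant affine functions $s_j$ are pairwise distinct up to sign, then $1$ and the functions $\tanh s_j$ are linearly independent on every nonempty open set.*

*Proof.* Restrict to a generic line and change signs so that $s_j=a_j\tau+b_j$ with $a_j>0$. In a nontrivial relation, take a term with nonzero coefficient and largest $a_j$. Its pole at $\tau=(i\pi/2-b_j)/a_j$ is shared by no other term of the relation. ∎

*Part 1.* Free trajectories exist for all real $t$. The map

$$
x_0\mapsto a=x_0-\int_{-\infty}^0e^tP\tanh(Qx(t)+\theta)\,dt
$$

is continuous and stays a bounded distance from the identity. It is surjective by Brouwer's theorem. By the hypothesis on $Q$, we can thus choose $x_0$ so that the numbers $\mu_j=2|Q_ja|$ are independent over $\mathbb Q$.

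With $\rho=e^{-t}$, we have $x=\rho a+O(1)$ as $t\to-\infty$. Hence the functions $d_j=\operatorname{sech}^2(Q_jx+\theta_j)$ satisfy the hypothesis of Lemma 2.

A variation $\xi$ of the state, together with a variation $\beta$ of the bias, satisfies $\dot\xi=-\xi+PD(Q\xi+\beta)$. Substituting $\xi=\rho v$ gives the equation in (10), with $P$ replaced by $-P$. For the adjoint equation, substituting $\psi=v/\rho$ gives (10) with the matrices $(Q^{\mathsf T},P^{\mathsf T},B^{\mathsf T})$ and $\beta=0$.

An output variation that vanishes on an interval vanishes for all $t$. Lemma 2 thus gives both separation properties at this $x_0$. Analyticity gives them for almost every $x_0$, and the argument of Appendix A proves Part 1.

*Part 2.* We work in the reduced network and write $n,m$ for its dimensions. Put $s(x)=Qx+\theta$. By (5), symmetries map free trajectories to free trajectories and preserve the output. We prove the converse.

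As in [14], the variables $X=x$ and $Z=\tanh s(x)$ obey the polynomial system

$$
\dot X=-X+PZ,\qquad \dot Z_j=(1-Z_j^2)\,Q_j(-X+PZ).
$$

Every derivative of the output is thus a polynomial in $(X,Z)$. The map $(x,\theta)\mapsto(X,Z)$ is a local diffeomorphism. Lemma 2, applied with bias variations, shows that the differentials of these polynomials span $\mathbb R^{n+m}$ at some point. Choose $h_1,\dots,h_{n+m}$ among them with a nonzero Jacobian determinant. They are algebraically independent.

The functions $x_i$ and $\tanh s_j(x)$ are also algebraically independent on every open set. Indeed, distinct monomials in the $e^{2s_j}$ have distinct linear exponents, so they are linearly independent over the polynomials. It follows that the functions $\bar h_i(x)=h_i(x,\tanh s(x))$ are algebraically independent. It also follows that $\bar h=(\bar h_i)$ is an immersion at generic $x$.

By Hilbert's basis theorem, the pairs $(x,x')$ with equal outputs are defined by finitely many analytic equations. After the graphs of the symmetries are removed, these pairs form a countable union of analytic submanifolds. Suppose that their projection onto $x$ is not null. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. Hence there is an analytic map $\phi$ on a ball such that $x$ and $\phi(x)$ have equal outputs, and $\phi$ is not a symmetry.

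Let $K$ be the field generated over $\mathbb R$ by the components of $x$, $\tanh s$, $\phi$, and $\tanh(s\circ\phi)$. The last two groups comprise $n+m$ functions. The field they generate contains the $n+m$ algebraically independent functions $\bar h_i\circ\phi=\bar h_i$, so it is algebraic over $\mathbb R(\bar h)$. Therefore

$$
\operatorname{trdeg}_{\mathbb R}K=n+m. \tag{12}
$$

We use Ax's theorem [23, Theorem 3] in the following form. If analytic functions $q_1,\dots,q_N$ on a ball are linearly independent over $\mathbb Q$ modulo constants, then

$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(q_1,\dots,q_N,e^{q_1},\dots,e^{q_N})\ge N+\operatorname{rank}(\partial q/\partial x),
$$

where the rank is generic.

Suppose that some $s_l\circ\phi$ is not a rational combination of the $s_j$ plus a constant. Choose real numbers $\lambda_i$ so that

$$
2s_1,\dots,2s_m,\quad 2s_l\circ\phi,\quad \lambda_1x_1,\dots,\lambda_nx_n
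$$

are independent over $\mathbb Q$ modulo constants. Only countably many values are excluded at each choice. Ax's theorem gives transcendence degree at least $2n+m+1$. However, all these functions and their exponentials lie in $K(e^{\lambda_1x_1},\dots,e^{\lambda_nx_n})$. By (12), that field has transcendence degree at most $2n+m$, a contradiction.

Thus $Q\phi$ is affine. Since $C\phi(x)=Cx$ and $\ker C\cap\ker Q=0$, we have $\phi(x)=Sx+c$ with $CS=C$. Differentiating $\bar h\circ\phi=\bar h$ shows that $S$ is invertible and that $d\bar h$ is injective at $\phi(x)$ for generic $x$. The next output derivatives also agree at $x$ and $\phi(x)$, so

$$
d\bar h(\phi(x))f(\phi(x))=d\bar h(x)f(x)=d\bar h(\phi(x))Sf(x).
$$

Hence $f(Sx+c)=Sf(x)$, that is,

$$
-c+P\tanh(QSx+Qc+\theta)=SP\tanh(Qx+\theta).
$$

On each side the arguments are nonconstant and distinct up to sign. All columns of $P$ and $SP$ are nonzero, because all units are visible. Lemma 3 gives $c=0$ and matches the arguments by a signed permutation satisfying (5). So $\phi$ is a symmetry, a contradiction. This proves Part 2.

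Finally, (5) gives $CP\Pi=CP$ and $G\Pi=\Pi G$. If the nonzero entries in each row have distinct absolute values, the first identity forces $\Pi$ to fix, with positive sign, each unit with $CP_j\ne0$. The second forces it to fix every unit that feeds a fixed unit. Thus $\Pi=I$, and so $S=I$. ∎

### C. Proof of Theorem 7

Necessity was proved in Appendix A.

For sufficiency, note that $\mathcal R=\operatorname{im}\mathcal C$ is invariant under the dynamics, since $f(0)=0$. Let $\Omega\subseteq\mathcal R$ be the orbit of the origin under the vector field $f$ and the columns of $B$. By Nagano's theorem [24], $\Omega$ is a connected immersed analytic manifold whose tangent spaces are given by the Lie algebra of these fields.

In particular, $T_0\Omega$ contains the columns of $(-I+PQ)^lB$, and hence those of $(PQ)^lB$, for all $l$. By (6) and analyticity, the points with $Q_jx\ne\pm Q_kx$ for all distinct active $j,k$ are dense in $\Omega$.

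Let $W=\bigcap_{x\in\Omega}T_x\Omega$, so that $\operatorname{im}B\subseteq W\subseteq\mathcal R$. Take $w\in W$. The constant field $w$ is tangent to $\Omega$, and its flow is a translation. Hence, for small $\tau$,

$$
f(x+\tau w)\in T_{x+\tau w}\Omega=T_x\Omega.
$$

For every row vector $\psi$ annihilating $T_x\Omega$, the function

$$
\sum_j\psi P_j\tanh(Q_jx+\tau Q_jw)
$$

is therefore constant in $\tau$. Only active units can have $Q_jw\ne0$. On the dense set above, Lemma 3 gives $\psi P_j=0$ for all such units. By continuity, $P_j\in W$ whenever $Q_jW\ne0$. Induction along feeding chains gives $W=\mathcal R$. Thus the system restricted to $\mathcal R$ satisfies the Lie algebra rank condition at the origin.

We now use the local controllability of odd systems [25], in the form supplied by Sussmann's theorem [26]. If the rank condition holds at an equilibrium, and every bracket containing each input field an even number of times vanishes there, then the system is small-time locally controllable with arbitrarily small inputs.

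The map $x\mapsto-x$ preserves $f$ and reverses the input fields. Each such bracket is therefore an odd vector field and vanishes at zero. Waiting at the origin first if necessary, we reach a neighborhood of zero in $\mathcal R$ at any prescribed time $t_1$. If $\operatorname{rank}(F\mathcal C)=r$, its image under $F$ is a neighborhood of zero in $\mathbb R^r$.

It remains to verify (6) for generic weights. The row $Q_j(PQ)^lB$ is row $j$ of $A^lB$ in a voltage network and row $j$ of $A^{l+1}B$ in a rate network. Its entries enumerate weighted walks from the driven nodes to $j$. For active $j$, some entry is a nonzero polynomial for some $l$. Walks with the same start and different ends have different multisets of edges. The corresponding entries for $j$ and $k$ thus share no monomial and cannot cancel. ∎
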